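# The most symmetric semistable trivectors: sharp bounds on the kernel of the chisel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chiseling algorithm of [Vannieuwenhoven, arXiv:2410.14486] extracts a Grassmann decomposition from the kernel of the differential of the general linear group action at a skew-symmetric tensor. It is determined here how large this kernel can be for semistable complex tensors. For a semistable trivector in $n$ dimensions its dimension is at most $8n/3$, with equality exactly when the Grassmann rank is $n/3$. For indecomposable polystable trivectors other than the volume form and the $G_2$-form, the bound drops to $4n/3$, and this constant is optimal. The method also gives the bounds $15n/4$ for semistable $n\times n\times n$ tensors and $26n/9$ for semistable cubic forms. These are attained only by direct sums of the octonion multiplication tensor and of the $E_6$-invariant cubic, respectively. For semistable skew-symmetric tensors of fixed order at least four the kernel can grow quadratically, and the optimal leading coefficient is found.

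## 1 Introduction

An *infinitesimal symmetry* of a skew-symmetric tensor $\mathcal A\in\wedge^dV$, where $V=\mathbb C^n$ and $d\ge3$, is an element of the kernel $\kappa_{\mathcal A}$ of

$$\delta_{\mathcal A}:\mathrm{End}(V)\to\wedge^dV,\qquad X\mapsto\sum_{k=1}^dX\cdot_k\mathcal A.\tag{1.1}$$

Here $X\cdot_k$ applies $X$ to the $k$th tensor factor. Geometrically, $\kappa_{\mathcal A}$ is the Lie algebra of the stabilizer of $\mathcal A$ in $\mathrm{GL}(V)$. Computationally, $\delta_{\mathcal A}$ is the symmetrized *universal chisel* of Brooksbank, Kassabov, and Wilson [4].

The *Grassmann rank* of $\mathcal A$ is the least number of terms $v_1\wedge\dots\wedge v_d$ that sum to $\mathcal A$. Vannieuwenhoven [16] showed that $\dim\kappa_{\mathcal A}=r(d^2-1)$ for a generic tensor of Grassmann rank $r=n/d$, and he recovered the terms from this kernel. For *trivectors*, i.e., for $d=3$, the dimension is $8n/3$.

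This article asks the converse question. *How large can the kernel be, and does its dimension alone reveal that the Grassmann rank is $n/d$?*

Some nondegeneracy is needed, and conciseness is not enough. If $\omega$ is a symplectic bivector on a complement of $e$, then $e\wedge\omega$ is concise and its kernel contains $\mathfrak{sp}_{n-1}$. We assume that $\mathcal A$ is *semistable*: the closure of its $\mathrm{SL}(V)$-orbit does not contain $0$. This open condition holds for every concise tensor of Grassmann rank $n/d$.

### Connection to applications

A tensor in $\wedge^dV$ is a state of $d$ fermions. It is *locally maximally entangled* if its one-body density matrix is a multiple of the identity. Such states are semistable, and $\dim\kappa_{\mathcal A}$ is the dimension of their unitary symmetry group. For distinguishable particles, these states and their symmetries are studied in [5, 15]. The results below limit the continuous symmetry of three maximally entangled particles of equal local dimension.

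### Related results

The closest earlier work concerns unstructured $n\times n\times n$ tensors. Conner, Gesmundo, Landsberg, and Ventura [6] classified the most symmetric $1$-generic tensors for $n\geq14$. Their stabilizers have dimension about $n^2/2$. Holtrup and Zuiddam [11] proved the sharp bound $n^2+1$ for all concise tensors. Semistable tensors are concise, and we know of no earlier bound for them that is linear in $n$.

Andreev, Vinberg, and Élashvili [1] studied generic stabilizers through the index of a representation, and we use their list of small modules. Garibaldi and Guralnick [8] studied when a given simple group is the stabilizer of a polynomial. Boralevi, Draisma, Horobeț, and Robeva [3] characterized unitarily decomposable skew-symmetric tensors by polynomial equations.

Our trace computations are in the style of Cvitanović's calculus of cubic invariants [7]. Splitting a form by the idempotents of its center is an idea of Harrison [10].

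### Contributions

Let $\mathcal E=e_1\wedge e_2\wedge e_3\in\wedge^3\mathbb C^3$, and let $\Phi\in\wedge^3\mathbb C^7$ be the $G_2$-invariant trivector. Their kernels are $\mathfrak{sl}_3$ and $\mathfrak g_2$, of dimensions $8$ and $14$ [14]. All results are over $\mathbb C$.

1. A semistable trivector satisfies $\dim\kappa_{\mathcal A}\le8n/3$, with equality if and only if its Grassmann rank is $n/3$ (Theorem 3.2).
2. The main result, Theorem 4.4, writes every nonzero trivector with a closed $\mathrm{SL}(V)$-orbit as a direct sum of copies of $\mathcal E$, copies of $\Phi$, and an $m$-dimensional remainder whose kernel has dimension at most $4m/3$. The constant is optimal. This identifies the most symmetric semistable trivector in every dimension where one exists (Corollary 4.6).
3. For semistable $n\times n\times n$ tensors and semistable cubic forms, the bounds are $15n/4$ and $26n/9$, and the equality cases are classified (Theorems 5.1 and 5.2).
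4. For fixed $d\ge4$, the optimal leading term for semistable skew-symmetric tensors is $\frac12n^2$ if $d$ is even and $\frac12(1-\frac3d)^2n^2$ if $d$ is odd (Theorem 5.3).

### Outline

Section 2 fixes notation and collects standard facts. Section 3 obtains the bound $8n/3$ by elementary linear algebra. Section 4 proves the main result, and Section 5 treats the other tensor spaces. Section 6 lists open questions, and Appendix A states the facts used about small modules.

## 2 Preliminaries

### 2.1 Linear and multilinear algebra concepts

We view $\wedge^dV$ and $S^dV$ inside $V^{\otimes d}$, which carries the Frobenius inner product. The conjugate transpose is written $X^{\mathsf H}$. The $k$th flattening of $\mathcal A$ is the $n\times n^{d-1}$ matrix $\mathcal A_{(k)}$, and $\mathcal A$ is *concise* if every flattening has rank $n$. We write $\mathcal A\cong\mathcal B$ for tensors in the same $\mathrm{GL}(V)$-orbit.

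Formula (1.1) also defines $\delta_{\mathcal A}$ and $\kappa_{\mathcal A}$ for symmetric tensors. For an *unstructured* tensor $\mathcal T\in\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$, the acting groups are $\mathrm{GL}_n^3$ and $\mathrm{SL}_n^3$, and $\kappa_{\mathcal T}$ is the kernel of

$$\delta_{\mathcal T}(X,Y,Z)=X\cdot_1\mathcal T+Y\cdot_2\mathcal T+Z\cdot_3\mathcal T.$$

The lemmas of this section hold in all three settings.

A *direct sum* $\mathcal A'\oplus\mathcal A''$ is a sum of tensors on complementary nonzero subspaces $V'$ and $V''$ (in each factor, for unstructured tensors). A tensor that is not a direct sum is *indecomposable*.

**Lemma 2.1 (Additivity).** *If $\mathcal A'$ and $\mathcal A''$ are concise, then $\kappa_{\mathcal A'\oplus\mathcal A''}=\kappa_{\mathcal A'}\oplus\kappa_{\mathcal A''}$.*

*Proof.* Let $X$ be in the kernel, and let $Y:V'\to V''$ be its off-diagonal block. Since $d\ge3$, the component of $\delta(X)$ in $V''\otimes V'\otimes\dots\otimes V'$ is $Y\cdot_1\mathcal A'$. Conciseness gives $Y=0$. The other off-diagonal blocks vanish in the same way. ∎

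### 2.2 Invariant theory concepts

A nonzero tensor is *polystable* if its orbit under the special linear group is closed. We call $\mathcal A$ *balanced* if $\mathcal A_{(k)}\mathcal A_{(k)}^{\mathsf H}=I$ for all $k$. In that case

$$\|X\cdot_k\mathcal A\|=\|X\|\quad\text{and}\quad\langle\mathcal A,X\cdot_k\mathcal A\rangle=\operatorname{tr}X.\tag{2.1}$$

By the Kempf–Ness theorem [12], a tensor is polystable if and only if it is equivalent to a balanced one. In particular, direct sums of polystable tensors are polystable. By Schur's lemma, so is every nonzero tensor fixed by a compact group that acts irreducibly on each factor. This covers $\mathcal E$ and $\Phi$.

**Lemma 2.2 (Balancing).**

1. *If $\mathcal A$ is semistable but not polystable, then some balanced tensor in the same space has a kernel of strictly larger dimension.*
2. *If $\mathcal A$ is balanced, then $\kappa_{\mathcal A}$ is closed under $X\mapsto X^{\mathsf H}$.*

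*Proof.* A homogeneous invariant of positive degree is nonzero at any given semistable tensor. It transforms by a positive power of the determinant, so the kernel consists of traceless matrices. In the unstructured case the three traces sum to zero, so the kernel is the sum of its intersection with $\mathfrak{sl}_n^3$ and a plane of scalar triples.

On semistable tensors, $\dim\kappa_{\mathcal A}$ is therefore a constant minus the dimension of the special linear orbit. An orbit that is not closed has a closed orbit of smaller dimension in its closure. This proves (1).

For (2), equation (2.1) gives $\|\delta_{\mathcal A}(X)\|^2-\|\delta_{\mathcal A}(X^{\mathsf H})\|^2=\langle\mathcal A,\delta_{\mathcal A}([X^{\mathsf H},X])\rangle=0$. ∎

### 2.3 Lie algebra concepts

A subalgebra of $\mathfrak{gl}(V)$ is *self-adjoint* if it is closed under $X\mapsto X^{\mathsf H}$. It is then the orthogonal direct sum of its center and its simple ideals, all of which are self-adjoint. Moreover, $V$ is an orthogonal sum of irreducible modules, called *constituents*.

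Let $\mathfrak s\subset\mathfrak{gl}(V)$ be simple and self-adjoint, with dual Coxeter number $h=h_{\mathfrak s}$. Its *Dynkin index* $\ell=\ell_{\mathfrak s}$ is defined by

$$\operatorname{tr}(XY)=\frac{\ell}{2h}\operatorname{tr}(\operatorname{ad}X\operatorname{ad}Y),\qquad X,Y\in\mathfrak s,$$

where the trace on the right is taken on $\mathfrak s$. It is the sum of the indices of the constituents. When $\mathfrak s$ is understood, $V_0=V^{\mathfrak s}$ denotes the invariant vectors, and $W=V_0^\perp$ is the sum of the nontrivial constituents.

## 3 A sum rule for the Gram matrix of the chisel

The algorithm of [16] computes $\kappa_{\mathcal A}$ from the Gram matrix $G=\delta_{\mathcal A}^{\mathsf H}\delta_{\mathcal A}$. For balanced trivectors, its spectrum obeys an exact identity.

**Proposition 3.1 (Sum rule).** *If $\mathcal A\in\wedge^3\mathbb C^n$ is balanced, then the eigenvalues $g_i$ of $G$ lie in $[0,9]$ and*

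$$\sum_{i=1}^{n^2}(g_i-3)^2(9-g_i)=216\,n.$$

*Hence, for $0\le\epsilon<3$, at most $216n/((3-\epsilon)^2(9-\epsilon))$ of them lie in $[0,\epsilon]$.*

*Proof.* Define $R$ by $\langle X,RY\rangle=\langle X\cdot_1\mathcal A,Y\cdot_2\mathcal A\rangle$. By skew-symmetry, any two distinct factors give the same operator. So $R$ is Hermitian, and (2.1) yields $G=3I+6R$ and $\|R\|_2\le1$. The identity to be proved is $\operatorname{tr}R^2-\operatorname{tr}R^3=n$. In coordinates,

$$R_{ia,jb}=\sum_k\mathcal A_{ibk}\overline{\mathcal A_{ajk}}.\tag{3.1}$$

These are the rearranged entries of the orthogonal projection onto the span of the $n$ orthonormal slices of $\mathcal A$. Thus $\operatorname{tr}R^2=n$. Next,

$$\operatorname{tr}R^3=\sum\mathcal A_{i_1a_2k_3}\mathcal A_{i_2a_3k_1}\mathcal A_{i_3a_1k_2}\,\overline{\mathcal A_{a_1i_2k_3}\mathcal A_{a_2i_3k_1}\mathcal A_{a_3i_1k_2}}.$$

The $p$th unconjugated factor shares exactly one index $x_{pq}$ with the $q$th conjugated factor. Therefore

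$$\operatorname{tr}R^3=\pm\sum_x\prod_{p=1}^3\mathcal A_{x_{p1}x_{p2}x_{p3}}\prod_{q=1}^3\overline{\mathcal A_{x_{1q}x_{2q}x_{3q}}}.$$

Exchanging two rows of the array $x$ preserves the first product and multiplies the second by $(-1)^3$. Hence $\operatorname{tr}R^3=0$.

The last claim holds because $(g-3)^2(9-g)$ is nonnegative on $[0,9]$ and decreasing on $[0,3]$. ∎

**Theorem 3.2.** *A semistable $\mathcal A\in\wedge^3\mathbb C^n$ satisfies $\dim\kappa_{\mathcal A}\le8n/3$. Equality holds if and only if $\mathcal A$ has Grassmann rank $n/3$.*

*Proof.* For balanced tensors the inequality is the case $\epsilon=0$ above. By Lemma 2.2 it holds for all semistable tensors, and equality requires polystability.

Let $\mathcal A$ be balanced and attain equality. Then all eigenvalues of $R$ lie in $\{-\frac12,0,1\}$. As $\operatorname{tr}R^3=0$, the eigenspace $Z$ for $1$ has dimension $n/3$. By (3.1) we have $R(X^{\mathsf H})=(RX)^{\mathsf H}$, so $Z$ is closed under adjoints. By the equality case of Cauchy–Schwarz, $Z$ consists of the $X$ for which $X\cdot_k\mathcal A$ is independent of $k$. For $X,Y\in Z$,

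$$(XY)\cdot_1\mathcal A=X\cdot_1Y\cdot_3\mathcal A=(XY)\cdot_2\mathcal A,\qquad(XY)\cdot_1\mathcal A=X\cdot_1Y\cdot_2\mathcal A=(YX)\cdot_2\mathcal A.$$

So $Z$ is a commutative algebra containing $I$. It is spanned by $n/3$ mutually orthogonal projections $P_i$ with sum $I$. Each $P_i\cdot_1\mathcal A=(P_i,P_i,P_i)\cdot\mathcal A$ is a nonzero trivector, so each $P_i$ has rank at least $3$, and hence exactly $3$. Thus $\mathcal A\cong\mathcal E^{\oplus n/3}$, which has Grassmann rank $n/3$.

Conversely, a concise trivector of Grassmann rank $n/3$ is equivalent to $\mathcal E^{\oplus n/3}$, and Lemma 2.1 applies. ∎

## 4 The structure of trivectors with a large kernel

To go below $8n/3$, we use that the kernel is a Lie algebra.

### 4.1 Reduction to connected tensors

Let $\mathcal A$ be a balanced trivector. For subspaces $E_i\subset V$ with orthogonal projections $P_i$, define the *mass*

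$$\mu(E_1,E_2,E_3)=\|(P_1,P_2,P_3)\cdot\mathcal A\|^2.$$

It is symmetric, additive over orthogonal sums in each argument, and satisfies $\mu(E,V,V)=\dim E$.

If $\mu(E,E^\perp,V)=0$ for a proper nonzero subspace $E$, then $\mathcal A$ is a direct sum of balanced tensors on $E$ and $E^\perp$. Otherwise we call $\mathcal A$ *connected*. Every balanced tensor is a direct sum of connected ones, so by Lemma 2.1 it suffices to study those.

Let $\mathfrak s\subset\kappa_{\mathcal A}$ be simple and self-adjoint. If the $E_i$ are submodules, then $(P_1,P_2,P_3)\cdot\mathcal A$ is $\mathfrak s$-invariant. In particular, $\mu(W,V_0,V_0)=0$.

For a submodule $E\subset W$, put $q(E)=\dim(\wedge^2E)^{\mathfrak s}$. The component of $\mathcal A$ in $E\otimes E\otimes V_0$ lies in $(\wedge^2E)^{\mathfrak s}\otimes L$ for some $L\subset V_0$ with $\dim L\le q(E)$. If $E$ has $k$ constituents, it follows that

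$$\mu(E,E,V_0)\le\mu(V,V,L)\le q(E)\le\binom{k+1}2,\tag{4.1}$$

where the last step is Schur's lemma. Consequently,

$$\text{if }\mathcal A\text{ is connected and }q(W)=0,\text{ then }V=W.\tag{4.2}$$

### 4.2 The key ingredients

The first lemma bounds the dimension of a Lie algebra by the indices of its simple ideals. It lets us examine the ideals one at a time, however their actions overlap.

**Lemma 4.1 (Casimir inequality).** *Let $\mathfrak h\subset\mathfrak{gl}(V)$ be a self-adjoint subalgebra of dimension $N>0$. Let $m$ be the codimension of $V^{\mathfrak h}$, and put*

$$\gamma=\frac1N\sum_{\mathfrak s}\frac{2h_{\mathfrak s}}{\ell_{\mathfrak s}}\dim\mathfrak s,$$

*where $\mathfrak s$ runs over the simple ideals of $\mathfrak h$. Then:*

1. *$N\le\frac12(2+\gamma)m$.*
2. *If $\mathfrak h\subset\kappa_{\mathcal A}$ for a balanced trivector $\mathcal A$, then $N\le\frac13(2+\gamma)m$.*

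*Proof.* Choose an orthonormal basis $X_1,\dots,X_N$ of $\mathfrak h$ consisting of Hermitian matrices, each in the center or in a simple ideal. Put

$$C=\sum_aX_a^2,\qquad\Omega=\sum_aX_a\otimes X_a.$$

The matrix $C$ is positive semidefinite, with rank $m$ and trace $N$. Hence $\operatorname{tr}C^2\ge N^2/m$. Also $\operatorname{tr}\Omega^2=N$, and

$$2\operatorname{tr}C^2-2\sum_{a,b}\operatorname{tr}(X_aX_bX_aX_b)=\sum_{a,b}\|[X_a,X_b]\|^2=\sum_a\operatorname{tr}\bigl((\operatorname{ad}X_a)^2\bigr)=\gamma N.$$

The double sum on the left is the trace of $\Omega^2$ composed with the flip of $V\otimes V$. Therefore

$$\operatorname{tr}\bigl(\Omega^2|_{\wedge^2V}\bigr)=\tfrac14(2+\gamma)N-\tfrac12\operatorname{tr}C^2.\tag{4.3}$$

The left side is nonnegative, which gives (1).

For (2), apply $X_a\cdot_1$ to $\delta_{\mathcal A}(X_a)=0$ and sum over $a$. This gives

$$C\cdot_1\mathcal A+\Omega_{12}\mathcal A+\Omega_{13}\mathcal A=0,$$

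where the subscripts name the factors on which $\Omega$ acts. The last two terms have equal norms by skew-symmetry. With (2.1) we obtain $\operatorname{tr}C^2\le4\|\Omega_{12}\mathcal A\|^2$.

Write $\mathcal A=\sum_kA_k\otimes e_k$. The slices $A_k\in\wedge^2V$ are orthonormal, so

$$\operatorname{tr}\bigl(\Omega^2|_{\wedge^2V}\bigr)\ge\sum_k\|\Omega A_k\|^2=\|\Omega_{12}\mathcal A\|^2\ge\tfrac14\operatorname{tr}C^2.$$

Now (4.3) yields $3N^2/m\le3\operatorname{tr}C^2\le(2+\gamma)N$. ∎

Part (2) is an equality for $\mathcal E$, where $\gamma=6$, and for $\Phi$, where $\gamma=4$. The next two lemmas show that few ideals have a small index. In both, $\mathcal A$ is a balanced trivector and $\mathfrak s\subset\kappa_{\mathcal A}$ is a simple self-adjoint subalgebra.

**Lemma 4.2 (Mass balance).** *Let $W=E\oplus F$ be an orthogonal sum of submodules with $(E\otimes F)^{\mathfrak s}=0$ and $\mu(E,E,W)=0$. Then*

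$$\dim E\le2q(E)+\tfrac12\dim F.$$

*If also $\mu(F,F,F)=0$, then $\dim F\le2q(F)+2\dim E$.*

*Proof.* Expanding $\mu(E,V,V)$ and $\mu(F,V,V)$ gives

$$\begin{aligned}\dim E&=\mu(E,F,F)+2\mu(E,E,V_0),\\ \dim F&=\mu(F,F,F)+2\mu(E,F,F)+2\mu(F,F,V_0).\end{aligned}$$

Both claims follow from (4.1). ∎

Taking $F=0$ shows that if $W$ has $k$ constituents, then

$$(\wedge^3W)^{\mathfrak s}=0\quad\Longrightarrow\quad\dim W\le2q(W)\le k(k+1).\tag{4.4}$$

**Lemma 4.3 (Small index).** *If $\ell<\frac87h$, then one of the following holds:*

1. *$\mathfrak s=\mathfrak{sl}_2$, and $W$ is one or two copies of $\mathbb C^2$;*
2. *$\mathfrak s=\mathfrak{sl}_3$, and $W$ has at most three constituents, all three-dimensional;*
3. *$\mathfrak s=\mathfrak{sp}_4$, and $W$ is three copies of $\mathbb C^4$;*
4. *$\mathfrak s=\mathfrak{so}_8$, and $W$ is the sum of the three inequivalent eight-dimensional modules;*
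5. *$\mathfrak s=\mathfrak g_2$, and $W$ is one or two copies of $\mathbb C^7$.*

*Proof.* Up to duality, the constituents of $W$ appear in the table of Appendix A. For $\mathfrak{sl}_2$, $\mathfrak{sl}_3$, and $\mathfrak g_2$, the claim follows by adding indices.

*Defining modules only.* Let $\mathfrak s=\mathfrak{sl}_u$ with $u\ge4$, and let $W$ consist of $a$ copies of $\mathbb C^u$ and $b$ copies of its dual. There are no trilinear invariants, and $q(W)=ab$. By (4.4), $u(a+b)\le2ab\le\frac12(a+b)^2$. So $\ell=a+b\ge2u$, which is too large.

If $W$ consists of $k$ defining modules of $\mathfrak{sp}_u$ with $u\ge6$, then (4.4) gives $\ell=k\ge u-1>\frac87(\frac u2+1)$.

*Sporadic modules.* If $\wedge^3\mathbb C^6$ of $\mathfrak{sl}_6$, $\mathbf{14}$ of $\mathfrak{sp}_6$, $\mathbf{26}$ of $\mathfrak f_4$, or $\mathbf{56}$ of $\mathfrak e_7$ occurs, then it is all of $W$ by the bound on $\ell$. For $\mathfrak e_6$ there are at most two constituents. In each case $(\wedge^3W)^{\mathfrak s}=0$ by Appendix A, so (4.4) gives the contradiction $\dim W\le6$.

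*The remaining modules of $\mathfrak{sl}_u$, $u\ge5$.* Up to duality, $W$ contains $E=\wedge^2\mathbb C^u$ or $E=S^2\mathbb C^u$. Since $2(u-2)\ge\frac87u$, its complement $F$ consists of $k$ defining modules and their duals.

The module $\wedge^2E$ is irreducible, with highest weight $\varpi_1+\varpi_3$ or $2\varpi_1+\varpi_2$. It is neither trivial nor dual to a constituent of $W$. Lemma 4.2 gives $\binom u2\le\frac12ku$. Thus $k\geq u-1$ and $\ell\ge2u-3>\frac87u$.

*The algebras $\mathfrak{so}_u$, $u\ge5$.* Let $E$ be the sum of the $a$ vector modules in $W$. Let $F$ be the sum of the $b$ spin or half-spin modules, each of dimension $\sigma$. Then $\ell=2a+b\sigma/4<\frac87(u-2)$, and in particular $a<u$.

A tensor product with an odd number of spin factors has no zero weight. Also $E^{\otimes3}$ has no invariants, and $q(E)=\binom a2$. Lemma 4.2 therefore gives

$$2a(u-a+1)\le b\sigma\le2au+b(b+1).\tag{4.5}$$

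The left inequality excludes $b=0$, so $u\le12$ and $\ell<12$.

- If $a\ge2$, then $b\sigma\ge4(u-1)$. So $\ell\ge u+3>\frac87(u-2)$, a contradiction.
- If $a=1$, then $2u\le b\sigma<(32u-120)/7$. For $5\le u\le12$ this leaves $(u,b)=(8,2),(11,1),(12,1)$. The last two violate the right inequality in (4.5). For $u=8$ the two half-spin modules are inequivalent, since otherwise triality would produce a case with $a=2$. This is (4).
- If $a=0$, then $b\ge\sigma-1$ and $\ell\ge\sigma(\sigma-1)/4$, so $\sigma=4$. The case $\mathfrak{so}_6=\mathfrak{sl}_4$ was excluded above. For $\mathfrak{so}_5=\mathfrak{sp}_4$ we obtain $b=3$, which is (3). ∎

### 4.3 The structure theorem

**Theorem 4.4 (Structure theorem).** *Every polystable trivector satisfies*

$$\mathcal A\cong\mathcal E^{\oplus a}\oplus\Phi^{\oplus b}\oplus\mathcal B$$

*for some $a,b,m\ge0$, where $\mathcal B\in\wedge^3\mathbb C^m$ is polystable (or absent, if $m=0$) and $\dim\kappa_{\mathcal B}\le4m/3$. In particular, every indecomposable polystable trivector in $\wedge^3\mathbb C^n$ that is not equivalent to $\mathcal E$ or $\Phi$ has $\dim\kappa_{\mathcal A}\le4n/3$.*

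*Proof.* We may assume that $\mathcal A$ is balanced and connected. Consider a simple ideal $\mathfrak s$ of $\kappa_{\mathcal A}$ with $\ell<h$. Lemma 4.3 leaves five possibilities.

(i) *$\mathfrak s=\mathfrak{sl}_2$ and $W=\mathbb C^2$.* Then $\mathcal A=\omega\wedge e+\mathcal A_0$ with $\omega\in\wedge^2W$, $e\in V_0$, and $\mathcal A_0\in\wedge^3V_0$. Put $L=\mathbb Ce$. From $2=\mu(W,V,V)=2\mu(W,W,L)$ we get $\mu(W,W,L)=1=\mu(V,V,L)$. So $\mathcal A_0$ is supported on $V_0\cap L^\perp$. Connectedness gives $V=W\oplus L$ and $\mathcal A\cong\mathcal E$.

(ii) *$\mathfrak s=\mathfrak{sl}_3$ and $\dim W=3$.* By (4.2), $V=W$ and $\mathcal A\cong\mathcal E$.

(iii) *$\mathfrak s=\mathfrak g_2$ and $W=\mathbb C^7$.* By (4.2), $V=W$ and $\mathcal A\cong\Phi$.

(iv) *$\mathfrak s=\mathfrak{sl}_3$ and $W=U\otimes\mathbb C^2$ with $\dim U=3$.* By (4.2), $V=W$, so $\mathcal A\in\wedge^3U\otimes S^3\mathbb C^2$. The corresponding binary cubic is semistable because $\mathcal A$ is. It is thus a sum of cubes of two independent vectors, and $\mathcal A\cong\mathcal E\oplus\mathcal E$.

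(v) *$\mathfrak s=\mathfrak{sl}_3$ and $W=U\oplus U^*$ with $\dim U=3$.* Here $2\mu(U,U^*,V_0)\le q(W)=1$, so $\mu(U,U,U)\ge2$. An element $X\in\kappa_{\mathcal A}$ that commutes with $\mathfrak s$ preserves $U$, $U^*$, and $V_0$, and it acts on $U$ by a scalar $\lambda$. The component of $\delta_{\mathcal A}(X)=0$ in $U^{\otimes3}$ is $3\lambda$ times a nonzero tensor, so $\lambda=0$. The same holds for $U^*$. Hence the center and all other simple ideals vanish on $W$.

In cases (i)–(iv) the theorem holds. Otherwise, all ideals with $\ell<h$ are of type (v). Let $t\ge0$ be their number, and let $\mathfrak h$ be the sum of the center and the other simple ideals.

The $t$ six-dimensional spaces $W$ are mutually orthogonal, and $\mathfrak h$ vanishes on them. If $\mathfrak h\neq0$, it has $\gamma\le2$. Lemma 4.1(2) now gives

$$\dim\kappa_{\mathcal A}=8t+\dim\mathfrak h\le8t+\tfrac43(n-6t)=\tfrac43n.\qquad∎$$

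Case (v) shows where to look for extremal examples.

**Proposition 4.5 (Sharpness).** *For every $t\ge1$ there is an indecomposable polystable trivector in dimension $6t+1$ whose kernel has dimension at least $8t$.*

*Proof.* In a basis $e,u_i^k,v_i^k$ with $1\le i\le t$ and $1\le k\le3$, take

$$\sqrt{3t-1}\,\sum_i\bigl(u_i^1\wedge u_i^2\wedge u_i^3+v_i^1\wedge v_i^2\wedge v_i^3\bigr)+e\wedge\sum_{i,k}u_i^k\wedge v_i^k.$$

Two distinct terms share at most one basis vector, so the rows of the flattening are orthogonal. For each basis vector, the squared coefficients of the terms containing it sum to $3t$. The tensor is therefore a multiple of a balanced one.

Its kernel contains $t$ copies of $\mathfrak{sl}_3$, with the $i$th acting on the $u_i^k$ and dually on the $v_i^k$.

The contraction of a trivector with a covector is always a singular matrix. Every contraction of a direct sum thus has corank at least two. Here the contraction with $e^*$ has corank one, so the tensor is indecomposable. ∎

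The semistable trivectors in dimension eight form a single open orbit [14]. Let $\Psi$ be one of them, so that $\dim\kappa_\Psi=64-56=8$.

**Corollary 4.6 (Exact maxima).** *Semistable trivectors in $\wedge^3\mathbb C^n$ exist exactly for $n=3$ and $n\ge6$. Their largest kernel dimension is given below, and the maximizer is unique up to equivalence.*

| $n$ | maximum | maximizer |
|---|---|---|
| $3r$ | $8r$ | $\mathcal E^{\oplus r}$ |
| $3r+1\ge7$ | $8r-2$ | $\mathcal E^{\oplus(r-2)}\oplus\Phi$ |
| $3r+2\ge14$ | $8r-4$ | $\mathcal E^{\oplus(r-4)}\oplus\Phi^{\oplus2}$ |
| $8$ | $8$ | $\Psi$ |
| $11$ | $16$ | $\mathcal E\oplus\Psi$ |

*Proof.* Maximizers are polystable by Lemma 2.2, so Theorem 4.4 applies with $n=3a+7b+m$. For $3\le m\le7$ we would have $\dim\kappa_{\mathcal B}\ge m^2-\binom m3>4m/3$. Hence $m=0$ or $m\ge8$, which rules out $n=1,2,4,5$. By Lemma 2.1,

$$8n-3\dim\kappa_{\mathcal A}\ge14b+4m,$$

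with equality if $m=0$. If $m\ge8$, the right side is at least $32$. If $m=0$, then $b\equiv n\pmod3$, and the least such $b$ gives at most $28$. This proves the first three rows.

The row $n=8$ was noted above. For $n=11$, either $\mathcal A\cong\mathcal E\oplus\Psi$, or $m=11$ and $\dim\kappa_{\mathcal A}\le14$. ∎

## 5 Other tensor spaces

### 5.1 Unstructured tensors

Let $\mathcal O\in\mathbb C^8\otimes\mathbb C^8\otimes\mathbb C^8$ be the multiplication tensor of the complex octonions. Up to scale, it is the only invariant in the product of the three eight-dimensional modules of $\mathfrak{so}_8$; see [2]. So it is polystable, and $\kappa_{\mathcal O}$ contains $\mathfrak{so}_8\oplus\mathbb C^2$, of dimension $30$.

**Theorem 5.1.** *A semistable $\mathcal T\in\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$ satisfies $\dim\kappa_{\mathcal T}\le15n/4$. Equality holds if and only if $8\mid n$ and $\mathcal T\cong\mathcal O^{\oplus n/8}$.*

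*Proof.* By Lemma 2.2, assume that $\mathcal T\in V_1\otimes V_2\otimes V_3$ is balanced. An orthogonal direct summand is again balanced, and its three dimensions all equal its squared norm. By Lemma 2.1, we may therefore assume that $\mathcal T$ is not an orthogonal direct sum.

Put $V=V_1\oplus V_2\oplus V_3$. A multiple of the skew-symmetrization of $\mathcal T$ is a balanced trivector on $V$. Its kernel contains $\kappa_{\mathcal T}$ as a block diagonal self-adjoint subalgebra.

Suppose that all simple ideals of $\kappa_{\mathcal T}$ have $\ell\ge\frac87h$. The center contains a plane of scalar triples, so $\gamma<\frac74$. Lemma 4.1(2) gives $\dim\kappa_{\mathcal T}<\frac54\cdot3n$.

Otherwise some ideal $\mathfrak s$ is listed in Lemma 4.3. Write $W=W_1\oplus W_2\oplus W_3$ with $W_i\subset V_i$, and split each $W_i$ into constituents. If there are $k$ in total, the list shows that $k\le3$ and that each has dimension at least $k$.

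Suppose $\mathcal T$ has no component in $W_1\otimes W_2\otimes W_3$. The part of $\mathcal T$ involving a constituent $U$ has squared norm $\dim U$. It splits into at most $k-1$ orthogonal pieces, each of which couples $U$ to another constituent and to invariant vectors in the third factor. By Schur's lemma, each piece involves only a line in that third factor, so its squared norm is at most $1$. This contradicts $\dim U\ge k$.

Hence each $W_i$ is irreducible, and their product contains an invariant. This leaves $\mathfrak{sl}_3$ with three isomorphic modules and $\mathfrak{so}_8$ with three inequivalent ones. In neither case are two of the $W_i$ dual. So the component in $W_1\otimes W_2\otimes W_3$ is an orthogonal summand, and $V_i=W_i$.

By Schur's lemma, $\dim\kappa_{\mathcal T}=\dim\mathfrak s+2$. Either $n=3$ and this is $10<45/4$, or $\mathcal T\cong\mathcal O$ and it is $30$. ∎

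### 5.2 Symmetric tensors

Let $\mathcal J\in S^3\mathbb C^{27}$ be the $E_6$-invariant cubic. It is polystable by Schur's lemma.

**Theorem 5.2.** *A semistable $\mathcal A\in S^3\mathbb C^n$ satisfies $\dim\kappa_{\mathcal A}\le26n/9$. Equality holds if and only if $27\mid n$ and $\mathcal A\cong\mathcal J^{\oplus n/27}$.*

*Proof.* Section 4.1 and (4.4) remain valid with symmetric powers in place of exterior powers. Assume that $\mathcal A$ is balanced and connected. If all simple ideals have $\ell\ge\frac47h$, then Lemma 4.1(1) gives $\dim\kappa_{\mathcal A}\le11n/4<26n/9$.

Otherwise, take an ideal with $\ell<\frac47h$. By Appendix A, $W$ is one of the following:

- $k$ defining modules or their duals, with $k<4u/7$ for $\mathfrak{sl}_u$, $k<(2u+4)/7$ for $\mathfrak{sp}_u$ ($u\geq4$), or $k<(2u-4)/7$ for $\mathfrak{so}_u$;
- one spin or half-spin module of $\mathfrak{so}_7$, $\mathfrak{so}_8$, or $\mathfrak{so}_{10}$, or the module $\mathbb C^7$ of $\mathfrak g_2$;
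- one $27$-dimensional module of $\mathfrak e_6$.

In the first two cases $(S^3W)^{\mathfrak s}=0$. By (4.4), the $k$ constituents would have dimension at most $k+1$. This leaves only the module $\mathbb C^2$ of $\mathfrak{sl}_2$, which also violates (4.4) because $(S^2W)^{\mathfrak s}=0$.

In the last case, (4.2) gives $V=W$, so $\mathcal A\cong\mathcal J$. The centralizer of $\mathfrak s$ consists of scalars, and hence $\dim\kappa_{\mathcal A}=78$. ∎

### 5.3 Skew-symmetric tensors of higher order

**Theorem 5.3.** *Fix $d\ge4$. Put $\theta=1$ if $d$ is even and $\theta=1-3/d$ if $d$ is odd. As $n\to\infty$, all semistable $\mathcal A\in\wedge^d\mathbb C^n$ satisfy*

$$\dim\kappa_{\mathcal A}\le\bigl(\tfrac12\theta^2+o(1)\bigr)n^2.$$

*If $d\mid n$, some polystable tensor has $\dim\kappa_{\mathcal A}\ge\frac12\theta^2n^2$.*

*Proof.* For the examples, let $\omega$ be a symplectic bivector on $\mathbb C^{\theta n}$. For even $d$, take $\omega^{\wedge d/2}$. For odd $d$, take $\omega^{\wedge(d-3)/2}\wedge\mathcal E^{\oplus n/d}$ on $\mathbb C^{\theta n}\oplus\mathbb C^{3n/d}$. In standard coordinates, Schur's lemma shows that $\mathcal A_{(1)}\mathcal A_{(1)}^{\mathsf H}$ is block diagonal with scalar blocks. In the odd case the two blocks have traces in the ratio $(d-3):3$, which is the ratio of their sizes. So both examples are polystable, and their kernels contain $\mathfrak{sp}_{\theta n}$.

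For the upper bound, fix $0<\epsilon<1$. Let $\mathcal A$ be balanced, with $n>\max(d/\epsilon,1/\epsilon^2)$. For a simple ideal $\mathfrak s$ of $\kappa_{\mathcal A}$, let $u_{\mathfrak s}$ be the largest dimension of its constituents. An irreducible $\kappa_{\mathcal A}$-module is a tensor product, and its dimension is at least the sum of the dimensions of its factors of dimension two or more. Thus $\sum_{\mathfrak s}u_{\mathfrak s}\le n$.

Call $\mathfrak s$ *large* if $\dim\mathfrak s>\epsilon nu_{\mathfrak s}$, and let $\mathfrak h$ be the sum of the large ideals. The center has dimension at most $n$, so

$$\dim\kappa_{\mathcal A}\le n+\epsilon n^2+\dim\mathfrak h.$$

By Appendix A, a large ideal is classical, and its nontrivial constituents are defining modules or their duals. They have dimension $u_{\mathfrak s}>\epsilon n$, since $\dim\mathfrak s\le u_{\mathfrak s}^2$. As $(\epsilon n)^2>n$, distinct large ideals act on orthogonal subspaces $W_{\mathfrak s}$. Their sum $W$ has fewer than $1/\epsilon$ constituents.

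Since $u_{\mathfrak s}>d$, the first fundamental theorem for the classical groups [9] shows that $(W^{\otimes k})^{\mathfrak h}$ is spanned by products of invariant pairings for $k\le d$. This space is zero for odd $k$, and its dimension is at most $c=d!\,\epsilon^{-d}$.

By conciseness, a large $\mathfrak{sl}_u$ must have both $\mathbb C^u$ and its dual in $W$. So $\dim\mathfrak s\le\binom{\dim W_{\mathfrak s}+1}2$ for every large ideal, and

$$\dim\mathfrak h\le\binom{\dim W+1}2.$$

For odd $d$, it remains to bound $\dim W$. Let $\mathcal A_j$ be the component of $\mathcal A$ with exactly $j$ factors in $W^\perp$. Only odd $j$ occur, and (2.1) gives

$$\sum_j\|\mathcal A_j\|^2=n,\qquad\sum_j\frac jd\|\mathcal A_j\|^2=\dim W^\perp.$$

The component $\mathcal A_1$ involves a subspace of $W^\perp$ of dimension at most $c$. As in (4.1), this gives $\frac1d\|\mathcal A_1\|^2\le c$. Hence $\dim W^\perp\ge\frac3d(n-dc)$.

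For both parities we now have $\dim W\le\theta n+3c$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

## 6 Conclusions

Among semistable trivectors in dimension $3r$, those of Grassmann rank $r$ are exactly the most symmetric ones. On this open set, the dimension of the kernel computed in [16] already decides whether a complex decomposition with $r$ terms exists. The extremal role of minimal rank is special to trivectors. Exceptional tensors attain the sharp bounds in the other two cubic settings, and symplectic constructions attain the leading term in higher order.

Three questions remain open: the exact maximum for indecomposable polystable trivectors in each dimension, the lower-order terms in Theorem 5.3, and the analogues in positive characteristic, where balancing is unavailable.

## A Small modules of simple Lie algebras

The irreducible modules with index below $2h$ are classified in [1]. By that classification, every nontrivial irreducible module with index below $\frac87h$ appears, up to duality, in the following table. Here $\mathfrak{sp}_4=\mathfrak{so}_5$ and $\mathfrak{sl}_4=\mathfrak{so}_6$, and there is no such module for $\mathfrak e_8$.

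| $\mathfrak s$ | $h$ | modules, with indices in parentheses |
|---|---|---|
| $\mathfrak{sl}_u$, $u=2,3$ | $u$ | $\mathbb C^u$ (1) |
| $\mathfrak{sl}_u$, $u\ge5$ | $u$ | $\mathbb C^u$ (1); $\wedge^2\mathbb C^u$ ($u-2$); $S^2\mathbb C^u$ ($u+2$); $\wedge^3\mathbb C^6$ (6) for $u=6$ |
| $\mathfrak{sp}_u$, $u\ge6$ | $u/2+1$ | $\mathbb C^u$ (1); $\mathbf{14}=\wedge^2_0\mathbb C^6$ (4) for $u=6$ |
| $\mathfrak{so}_u$, $u\ge5$ | $u-2$ | $\mathbb C^u$ (2); for $u\le12$, spin or half-spin modules of dimension $\sigma=2^{\lfloor(u-1)/2\rfloor}$ ($\sigma/4$) |
| $\mathfrak g_2$ | 4 | $\mathbf 7$ (2) |
| $\mathfrak f_4$ | 9 | $\mathbf{26}$ (6) |
| $\mathfrak e_6$ | 12 | $\mathbf{27}$ (6) |
| $\mathfrak e_7$ | 18 | $\mathbf{56}$ (12) |

The following standard facts are also used; see the tables in [1, 13].

- A nontrivial irreducible module of dimension below $\frac14\dim\mathfrak s$ is the defining module of a classical algebra, or its dual.
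- On $\wedge^3\mathbb C^6$ and on $\mathbf{56}$, a central element of the group acts as $-1$. These modules have no trilinear invariants.
- We have $\wedge^2\mathbf{14}=\mathbf{21}\oplus\mathbf{70}$ for $\mathfrak{sp}_6$ and $\wedge^2\mathbf{26}=\mathbf{52}\oplus\mathbf{273}$ for $\mathfrak f_4$. So neither $\mathbf{14}$ nor $\mathbf{26}$ has an invariant trivector.
- The trilinear invariants of $\mathfrak e_6$ on copies of $\mathbf{27}$ and its dual come from the two symmetric cubics. An invariant trivector therefore requires three isomorphic constituents.

## References

1. E. M. Andreev, È. B. Vinberg, and A. G. Élashvili. Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.* 1 (1967), 257–261.
2. J. C. Baez. The octonions. *Bull. Amer. Math. Soc.* 39 (2002), 145–205.
3. A. Boralevi, J. Draisma, E. Horobeț, and E. Robeva. Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel J. Math.* 222 (2017), 223–260.
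4. P. A. Brooksbank, M. Kassabov, and J. B. Wilson. Detecting null patterns in tensor data. arXiv:2408.17425.
5. J. Bryan, S. Leutheusser, Z. Reichstein, and M. Van Raamsdonk. Locally maximally entangled states of multipart quantum systems. *Quantum* 3 (2019), 115.
6. A. Conner, F. Gesmundo, J. M. Landsberg, and E. Ventura. Tensors with maximal symmetries. arXiv:1909.09518.
7. P. Cvitanović. *Group Theory: Birdtracks, Lie's, and Exceptional Groups.* Princeton University Press, 2008.
8. S. Garibaldi and R. M. Guralnick. Simple groups stabilizing polynomials. *Forum Math. Pi* 3 (2015), e3.
9. R. Goodman and N. R. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.
10. D. K. Harrison. A Grothendieck ring of higher degree forms. *J. Algebra* 35 (1975), 123–138.
11. A. Holtrup and J. Zuiddam. Concise tensors with maximal symmetries. arXiv:2609.17280.
12. G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, Springer, 1979, 233–243.
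13. A. L. Onishchik and È. B. Vinberg. *Lie Groups and Algebraic Groups.* Springer, 1990.
14. M. Sato and T. Kimura. A classification of irreducible prehomogeneous vector spaces and their relative invariants. *Nagoya Math. J.* 65 (1977), 1–155.
15. O. Słowik, A. Sawicki, and T. Maciążek. Designing locally maximally entangled quantum states with arbitrary local symmetries. arXiv:2011.04078.
16. N. Vannieuwenhoven. A chiseling algorithm for low-rank Grassmann decomposition of skew-symmetric tensors. arXiv:2410.14486.
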